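# Clustering of Optimal Networks for Detecting Exceedances of a Stationary Gaussian Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the geometry of Bayesian optimal monitoring networks when the utility counts correctly predicted violations of a standard, as in the ozone example of Müller, Sansó and De Iorio (2004). The candidate sites form a cubic grid in any dimension. The field is stationary and Gaussian with known mean and covariance, from a class that includes the exponential, Matérn and Gaussian correlations. The standard lies above the mean.

Although all sites are equally at risk, the optimal stations cluster. We prove that every optimal network of $n$ stations has a spanning tree of length at most $Cn$, where $C$ depends neither on $n$ nor on the size of the region. Sparse optimal networks are therefore far from space filling. For weak exponential correlation in the plane we identify the optimal pattern up to $O(\sqrt n)$ defects. In that case, keeping half of a large grid leaves about a third of the region far from every station. On a transect with exponential correlation, the optimal stations are evenly spread if the standard equals the mean, or if the utility rewards prediction within a tolerance.

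KEY WORDS: Excursion set; Kriging; Network design; Space filling design; Value of information.

## 1 INTRODUCTION

We ask whether a network that is optimal for detecting violations of an environmental standard spreads its stations over the region. The question comes from Müller, Sansó and De Iorio (2004), who use Markov chain simulation to shrink two monitoring networks. Their rainfall utility pays for each dropped station whose reading is predicted within a tolerance. Their ozone utility includes a payment for each dropped station at which both the reading and the prediction exceed the standard. They display the resulting ozone network next to a space filling design. Differences between the two could be due to the spatial pattern of the ozone data. One might expect the differences to disappear for a stationary field with known parameters.

We show that the exceedance payment itself produces clustering. Suppose that the candidate sites form a cubic grid, that the field is stationary and Gaussian with a correlation satisfying (A1) and (A2) below, and that the standard exceeds the mean. Then the $n$ stations of any optimal network can be joined by a tree of length $O(n)$, however large the region. In an $L\times L$ square, a regular subgrid needs length of order $L\sqrt n$. For weak exponential correlation in the plane we prove more. Apart from a boundary set, the optimal network retains three of every four sites in one part of the square and none in the rest.

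Most existing theory for known covariance supports spreading the stations. Johnson et al. (1990) derive minimax and maximin distance designs as optimal designs in the limit of weak correlation. Wang et al. (2020) bound kriging errors in terms of the fill distance, and Dasgupta et al. (2021) prove G-optimality of equal spacing within a class of grid designs. Close pairs of stations are known to help when the covariance has to be estimated (Zhu and Stein, 2006; Zimmerman, 2006), a motive that is absent here. Designs for extremes and excursion sets are developed by Chang et al. (2007), Bect et al. (2012) and de Fondeville and Wilhelm (2021). We know of no result in this literature which shows that exact optimizers must cluster under a stationary model.

Two lines of work are closer. Sung et al. (2005) test for the presence of a Gauss–Markov signal on a line. At low signal to noise ratio they find that the best equal spacing is finite, so that the sensors need not cover the field. We treat a prediction problem, in any dimension, with no need for measurement noise and no restriction on the form of the network. Radner and Stiglitz (1984) show that a small amount of information can have zero marginal value, and Frazier and Powell (2010) study the resulting incentive to concentrate measurements on a few alternatives. This nonconcavity also drives our results. The new step is to show that it makes any two finite groups of stations attract each other, with a gain bounded below in terms of the size of the smaller group alone.

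Section 2 defines the design problem and Section 3 states the clustering theorem. Section 4 gives sharper results for exponential correlation. Section 5 discusses limitations. The two longer proofs are in the Appendix.

## 2 PROBABILITY MODEL AND UTILITY FUNCTION

Let $S=\{1,\dots,L\}^k$ be the set of candidate sites. Let $(y_s,\ s\in\mathbb Z^k)$ be a stationary Gaussian field, standardized to mean 0 and variance 1, with correlation function $K$. Distances are Euclidean unless stated otherwise. We make two assumptions.

**(A1)** For some $\kappa>0$, every finite matrix $K_{DD}=[K(a-a')]_{a,a'\in D}$ satisfies $K_{DD}\ge\kappa I$.

**(A2)** For some $\lambda>0$ and $p\ge1$, $K(s)=\exp\{-(\lambda+o(1))|s|^p\}$ as $|s|\to\infty$.

The exponential, Matérn and Gaussian correlations satisfy both, with or without a nugget and for any grid spacing. For (A1), note that their spectral densities on $\mathbb R^k$ are positive and continuous, so that the aliased densities are bounded below.

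A network is a set $D\subset S$ of retained sites, which we call stations. The remaining sites are dropped. For any $D\subset\mathbb Z^k$ write

$$\hat y_D(s)=E(y_s\mid y_a,\ a\in D),\qquad x_D(s)=\operatorname{Var}\hat y_D(s).$$

Thus $1-x_D(s)$ is the kriging variance. Fix a standard $t>0$ and a false alarm penalty $b\in[0,1]$, and define

$$u(D,y)=\sum_{s\in S\setminus D}\mathbf 1\{\hat y_D(s)>t\}\,\big[\mathbf 1\{y_s>t\}-b\,\mathbf 1\{y_s\le t\}\big].\tag{1}$$

For $b=0$ this is the exceedance term in equation (10) of Müller et al. (2004). For $b=1$ it is the reduction in the number of misclassified dropped sites, relative to raising no alarms. In that case the rule $\hat y_D(s)>t$ is the Bayes rule.

Let $U(D)=E\,u(D,y)$. We call $D$ *optimal* if it maximizes $U$ among networks of the same size. If all stations have the same cost $\omega$, then every maximizer of $U(D)-\omega|D|$ is optimal in this sense.

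The contribution of a site depends only on $x=x_D(s)$. Write $\hat y=\sqrt x\,Z_1$ and $y=\hat y+\sqrt{1-x}\,Z_2$, with independent standard normal $Z_1,Z_2$. Then

$$P(\hat y>t,\ y>t)=P(\hat y>t,\ Z_2>0)+P(y>t,\ Z_2<0).$$

Put $\gamma=t^2/2$ and let $\bar\Phi$ be the standard normal tail function. Evaluating the last probability in polar coordinates gives $U(D)=\sum_{s\in S\setminus D}g(x_D(s))$, where $g(0)=0$ and

$$g(x)=\frac{1-b}{2}\,\bar\Phi\Big(\frac t{\sqrt x}\Big)+\frac{1+b}{2\pi}\int_{\arccos\sqrt x}^{\pi/2}e^{-\gamma/\cos^2\varphi}\,d\varphi .\tag{2}$$

Its derivative is

$$g'(x)=e^{-\gamma/x}\left\{\frac{(1-b)t}{4\sqrt{2\pi}\,x^{3/2}}+\frac{1+b}{4\pi\sqrt{x(1-x)}}\right\}.$$

Hence $g$ is increasing, and it is Hölder continuous with exponent $1/2$ on $[0,1]$. We will also use

$$g'(x)\ge\frac{e^{-\gamma/x}}{2\pi},\qquad g(x)\le e^{-\gamma/x},\qquad \lim_{x\downarrow0}\frac{x^2g'(x)}{g(x)}=\gamma.\tag{3}$$

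The second bound follows from $g(x)\le P(\hat y>t)$, and the limit from l'Hôpital's rule.

## 3 CLUSTERING OF OPTIMAL NETWORKS

By (3), a little information about a site is almost worthless, because the prediction rarely reaches the standard. Two weak sources together can then be worth much more than the sum of their separate values. For example, take a long transect with $K(s)=2^{-|s|/2}$, $t=2$ and $b=0$. By (2), two remote interior stations have expected utility about $0.0058$. Two stations three steps apart have about $0.0080$.

The following theorem shows that this attraction shapes the whole network. Let $\tau(D)$ be the length of a Euclidean minimum spanning tree of $D$.

**Theorem 1** *Assume (A1), (A2), $t>0$ and $0\le b\le1$. There is a constant $C$, depending only on $k$, $K$, $t$ and $b$, such that for all $L$ and all $1\le n\le L^k$, every optimal network $D$ of $n$ stations satisfies*

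$$\tau(D)\le Cn.$$

*The same bound holds whenever $U(D)$ is within $(n+1)^{-C}$ of the maximum over networks of size $n$.*

The proof is given in the Appendix.

Every network has $\tau(D)\ge n-1$, so the order is the smallest possible. A regular subgrid with $n$ stations has tree length of order $Ln^{1-1/k}$. The theorem limits how much of the region an optimal network can reach.

**Corollary 2** *Under the assumptions of Theorem 1 there are constants $C',c'>0$, independent of $n$ and $L$, such that every optimal network has the following properties.*

*(a) For $R\ge1$, at most $C'(nR^{k-1}+R^k)$ sites lie within distance $R$ of a station.*

*(b) If $k\ge2$ and $n\le L^k/2$, at least half of the sites of $S$ are farther than $c'\min\{L,(L^k/n)^{1/(k-1)}\}$ from every station.*

*Proof.* Traversing each edge of the tree twice gives a path of length at most $2Cn$ through all stations. Cut it into at most $1+2Cn/R$ pieces of length at most $R$. A site within $R$ of a station is within $2R$ of the start of some piece, which proves (a). For (b), apply (a) at the stated radius with $c'$ small. If that radius is below 1, the dropped sites already prove the claim. ■

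In the plane, the median distance to the nearest station is thus at least of order $\min\{L,L^2/n\}$. For a space filling design it is of order $(L^2/n)^{1/2}$.

The last sentence of Theorem 1 allows us to include the other terms of the ozone utility when the region is large. Suppose that $y_s=f_s+e_s$, where the $e_s$ are independent errors of variance $\sigma^2>0$ and the Gaussian surface $f$ has covariance at least $\kappa'I$, with $\kappa'>0$. On a grid, the additional terms are fixed positive multiples of

$$1\Big/\sum_{s\in S\setminus D}\{y_s-\hat y_D(s)\}^2\qquad\text{and}\qquad 1\Big/\sum_{s\in S}\{f_s-E(f_s\mid y_a,\ a\in D)\}^2 .$$

The two error vectors have covariance matrices at least $\kappa I$ and $(1/\kappa'+1/\sigma^2)^{-1}I$. Since $E(1/\chi^2_\nu)=1/(\nu-2)$, both terms have expectation $O\{1/(L^k-n-2)\}$, uniformly in $D$. Once $L^k$ exceeds a fixed polynomial in $n$, every network of size $n$ that maximizes the complete utility therefore satisfies $\tau(D)\le Cn$.

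## 4 NETWORKS WITH EXPONENTIAL CORRELATION

### 4.1 Halving a Planar Network

Theorem 1 is informative when a small fraction of the sites is retained. The rainfall study of Müller et al. (2004) aims to retain about half. We can treat such a budget, under utility (1), when the correlation is weak. This is the regime in which Johnson et al. (1990) justify space filling designs for variance criteria.

Let $k=2$, and let $P$ be the set of sites with at least one odd coordinate. It has density $3/4$, and each site outside $P$ is surrounded by eight sites of $P$. We call the four translates of $P$ and the empty set the five *patterns*. A site $z\in\mathbb Z^2$ is a *defect* of $D$ if $D$ agrees with no pattern on the $3\times3$ block centered at $z$. Let $N(D)$ be the number of defects.

**Theorem 3** *Let $k=2$, $t>0$, $0\le b\le1$ and $K(s)=\rho^{|s|}$. There is $\rho_0=\rho_0(t,b)>0$ such that for each $\rho\in(0,\rho_0]$ the following statements hold, with constants $\omega^*,c,C>0$ that do not depend on $n$ or $L$.*

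*(a) Every network satisfies $U(D)\le\omega^*|D|-cN(D)$.*

*(b) If $1\le n\le3L^2/4$, every optimal network of size $n$ satisfies $U(D)\ge\omega^*n-C\sqrt n$ and $N(D)\le C\sqrt n$. For $R\ge1$, at most $4n/3+CR^2\sqrt n$ sites lie within distance $R$ of its stations.*

*(c) If $\omega\ge\omega^*$, the empty network is the only maximizer of $U(D)-\omega|D|$. If $\omega<\omega^*$, every maximizer has at least $\lfloor3L^2/4\rfloor-CL/(\omega^*-\omega)$ stations.*

The proof is given in the Appendix.

Take $n=\lfloor L^2/2\rfloor$, and let $L\to\infty$ with $R=o(\sqrt L)$. By (b), a fraction at least $1/3-o(1)$ of the square is farther than $R$ from every optimal station. A checkerboard with the same budget has a station within distance 1 of every site. By (c), the limiting density of stations jumps from at least $3/4$ to zero when the cost reaches $\omega^*$. For no fixed cost per station is it optimal to keep half of a sufficiently large grid.

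### 4.2 Even Spacing on a Transect

The next result shows that clustering depends on the utility, and that Theorem 1 fails at $t=0$. Let $k=1$ and $K(s)=e^{-\lambda|s|}$. Consider an expected utility of the form

$$\sum_{s\in S\setminus D}\phi\Big(\frac1{1-x_D(s)}\Big),\tag{4}$$

where $\phi$ is strictly increasing and concave on $[1,\infty)$. The rainfall utility, which pays for prediction within $\pm\delta$, has this form with $\phi(z)=1-2\bar\Phi(\delta\sqrt z)$. So does (1) with $t=0$ and $D$ nonempty, since (2) then gives

$$\phi(z)=\frac{1-b}4+\frac{1+b}{2\pi}\arctan\sqrt{z-1}.$$

**Proposition 4** *Let $k=1$, $K(s)=e^{-\lambda|s|}$ and $2\le n\le L$. In every network of size $n$ that maximizes (4), the gaps between consecutive stations differ by at most one. The number of sites beyond either outermost station is less than the smallest gap.*

*Proof.* Put $h_i=\frac12\coth(\lambda i)$ and $h_\infty=\frac12$. By the Markov property, a site at distances $i$ and $j$ from the nearest stations on its two sides has posterior precision $h_i+h_j$. Let $F(i,j)=\phi(h_i+h_j)$ and $G(i,j)=F(i,j)-F(i,j+1)>0$. By concavity, $G$ is nondecreasing in $i$.

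A gap of length $l$ contributes $\sum_{j=1}^{l-1}F(l-j,j)$. Lengthening it by one adds

$$w(l)=F(l,1)-\sum_{j=1}^{l-1}G(l-j,j).$$

This is strictly decreasing in $l$. Replacing $G(l-j,j)$ by $G(l,j)$ shows that $w(l)\ge F(l,l)$.

If two gaps have lengths $l$ and $l'\ge l+2$, moving one unit of length from the longer to the shorter gains $w(l)-w(l'-1)>0$. If $e\ge l$ sites lie beyond an outermost station, moving one unit from that end to a gap of length $l$ gains $w(l)-F(e,\infty)>0$. ■

On a long transect with $n$ fixed, the optimal stations for (1) therefore spread along the whole transect when $t=0$. For any fixed $t>0$ they stay in an interval whose length is bounded in $L$.

## 5 DISCUSSION

We have shown that, for the stationary models of Section 2, a payment for detected exceedances is enough to make optimal stations cluster. Clusters and empty areas in the output of a design algorithm thus need not indicate poor convergence or a feature of the data. The expected count of detections does not depend on where they occur, and it can be increased by serving one area well and giving up another. A decision maker who needs coverage of the whole region should say so in the utility or impose it as a constraint.

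The results assume a known mean and covariance, a regular grid and equal costs. They make no claim about the fitted ozone model of Müller et al. (2004), which is conditioned on data. The constants depend on the grid spacing, and we have not tried to make them small. Theorem 3 requires weak correlation, where all expected utilities are small. For general correlation and $k\ge2$, Theorem 1 does not distinguish a compact patch of stations from a thin filament. We leave that question open.

## References

Bect, J., Ginsbourger, D., Li, L., Picheny, V., and Vazquez, E. (2012), "Sequential design of computer experiments for the estimation of a probability of failure," *Statistics and Computing*, 22, 773–793.

Chang, H., Fu, A. Q., Le, N. D., and Zidek, J. V. (2007), "Designing environmental monitoring networks to measure extremes," *Environmental and Ecological Statistics*, 14, 301–321.

Combes, J. M. and Thomas, L. (1973), "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, 34, 251–270.

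Dasgupta, S., Mukhopadhyay, S., and Keith, J. (2021), "G-optimal grid designs for kriging models," arXiv:2111.06632.

de Fondeville, R. and Wilhelm, M. (2021), "Optimal sequential sampling design for environmental extremes," arXiv:2106.13077.

Frazier, P. I. and Powell, W. B. (2010), "Paradoxes in learning and the marginal value of information," *Decision Analysis*, 7, 378–403.

Johnson, M. E., Moore, L. M., and Ylvisaker, D. (1990), "Minimax and maximin distance designs," *Journal of Statistical Planning and Inference*, 26, 131–148.

Lieb, E. H. and Thirring, W. E. (1986), "Universal nature of van der Waals forces for Coulomb systems," *Physical Review A*, 34, 40–46.

Müller, P., Sansó, B., and De Iorio, M. (2004), "Optimal Bayesian design by inhomogeneous Markov chain simulation," *Journal of the American Statistical Association*, 99, 788–798.

Peierls, R. (1936), "On Ising's model of ferromagnetism," *Proceedings of the Cambridge Philosophical Society*, 32, 477–481.

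Radner, R. and Stiglitz, J. E. (1984), "A nonconcavity in the value of information," in *Bayesian Models in Economic Theory*, eds. M. Boyer and R. E. Kihlstrom, 33–52, Elsevier.

Sung, Y., Tong, L., and Poor, H. V. (2005), "Sensor configuration and activation for field detection in large sensor arrays," arXiv:cs/0502080.

Wang, W., Tuo, R., and Wu, C. F. J. (2020), "On prediction properties of kriging: Uniform error bounds and robustness," *Journal of the American Statistical Association*, 115, 920–930.

Zhu, Z. and Stein, M. L. (2006), "Spatial sampling design for prediction with estimated parameters," *Journal of Agricultural, Biological, and Environmental Statistics*, 11, 24–44.

Zimmerman, D. L. (2006), "Optimal network design for spatial prediction, covariance parameter estimation, and empirical prediction," *Environmetrics*, 17, 635–652.

## APPENDIX: PROOFS OF THEOREMS 1 AND 3

### A.1 Proof of Theorem 1

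The argument has three steps. We show that the interaction between two groups of stations decays exponentially with their distance. We then show that any two groups gain utility in a suitable relative position. This parallels the theorem of Lieb and Thirring (1986) that neutral molecules always attract, although the proof is different. Finally, an optimal network cannot contain two isolated groups together with a hole large enough to receive both. This bounds the spanning tree.

Constants depend only on $k,K,t,b$, and an unnumbered $C$ may change from line to line. Define

$$W(D)=\sum_{s\in\mathbb Z^k}g(x_D(s)),\qquad W_S(D)=\sum_{s\in S}g(x_D(s)).$$

For $D\subset S$ we have $U(D)=W_S(D)-|D|g(1)$, so networks of equal size can be compared through $W_S$. For two sets $A,B$ put

$$\Delta(s)=g(x_{A\cup B}(s))-g(x_A(s))-g(x_B(s)).$$

We begin with some facts about kriging. Part (c) uses the exponential weights of Combes and Thomas (1973).

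**Lemma 5** *(a) The quantity $x_D(s)$ is nondecreasing in $D$, and*

$$\max_{a\in D}K(s-a)^2\le x_D(s)\le\kappa^{-1}\sum_{a\in D}K(s-a)^2.$$

*In particular, $\sum_sx_D(s)\le C|D|$.*

*(b) If $\operatorname{dist}(A,B)\ge r$, the correlation between a linear combination of $(y_a)_{a\in A}$ and one of $(y_a)_{a\in B}$ is at most $\epsilon(r)=\kappa^{-1}\sum_{|z|\ge r}|K(z)|$ in absolute value.*

*(c) Let $\theta>0$ satisfy $\sum_z|K(z)|(e^{\theta|z|}-1)\le\kappa/2$, and put $\Lambda=\sum_z|K(z)|e^{\theta|z|}$. If $D$ and $D'$ contain the same sites at distance less than $r$ from $s$, then*

$$|x_D(s)-x_{D'}(s)|\le4\Lambda^3\kappa^{-2}e^{-2\theta r}.$$

*Proof.* Part (a) follows from the projection property and $x_D(s)=K_{sD}K_{DD}^{-1}K_{Ds}$. For (b), the absolute row and column sums of $K_{AB}$, and hence its operator norm, are at most $\kappa\epsilon(r)$. Now use (A1).

A number $\theta$ as in (c) exists by (A2). Let $D$ be finite, let $w=K_{DD}^{-1}K_{Ds}$ be the kriging weights, and let $V$ be diagonal with entries $e^{\theta|a-s|}$, $a\in D$. Row and column sums give $\|VK_{DD}V^{-1}-K_{DD}\|\le\kappa/2$. Since $(VK_{DD}V^{-1})Vw=VK_{Ds}$, we obtain $\|Vw\|\le2\Lambda/\kappa$.

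Let $D_r=\{a\in D:|a-s|<r\}$. The predictor $\hat y_{D_r}(s)$ is the projection of $\hat y_D(s)$ on the span of the readings in $D_r$. Therefore

$$0\le x_D(s)-x_{D_r}(s)\le\operatorname{Var}\sum_{a\in D\setminus D_r}w_ay_a\le\Lambda e^{-2\theta r}\|Vw\|^2 .$$

The resulting bound extends to infinite $D$ by monotone limits. It also applies to $D'$, with the same $D_r$. ■

**Lemma 6** *There are $C_1,c_1>0$ such that the following hold for all finite $A,B$, all $h>0$ and any set $S\subset\mathbb Z^k$.*

*(a) If $\operatorname{dist}(A,B)\ge h$, then $W_S(A\cup B)\le W(A)+W_S(B)+C_1|A|e^{-c_1h}$.*

*(b) If $\operatorname{dist}(A,B\cup S^c)\ge h$, then $W_S(A\cup B)\ge W(A)+W_S(B)-C_1|A|e^{-c_1h}$.*

*Proof.* Let $r_A$ and $r_B$ be the distances from $s$ to $A$ and $B$. Compare $A\cup B$ with $B$, and $A$ with the empty set. Lemma 5(c) and the Hölder continuity of $g$ give $g(x_A(s))\le Ce^{-\theta r_A}$ and $|\Delta(s)|\le Ce^{-\theta r_A}$. By symmetry, $|\Delta(s)|\le Ce^{-\theta r_B}$.

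Since $r_A+r_B\ge h$, we have $\max(r_A,r_B)\ge(r_A+h)/3$. Also $\sum_se^{-\theta r_A/3}\le C|A|$. Hence

$$\sum_s|\Delta(s)|\le C|A|e^{-\theta h/3}.$$

Part (a) follows from $W_S(A)\le W(A)$. In (b) we have $r_A\ge h$ on $S^c$, so $W(A)-W_S(A)\le C|A|e^{-\theta h/3}$ as well. ■

The main step places two groups so that the regions about which they are informative just touch.

**Lemma 7** *There are $q,C_2>0$ with the following property. Let $A,B$ be finite and nonempty, and let $j=\min(|A|,|B|)$. Then some translate $B'$ of $B$ satisfies $0<\operatorname{dist}(A,B')\le C_2j$ and*

$$W(A\cup B')\ge W(A)+W(B)+(j+1)^{-q}.$$

*Proof.* Let $m>0$ be small. Until the final choice of $m$, the meaning of "small" does not depend on $A$ or $B$. By Lemma 5(a), the sets

$$\Omega_A=\{s:x_A(s)\ge m\},\qquad\Omega_B=\{s:x_B(s)\ge m\}$$

are finite and nonempty. Translate $A$ so that the lexicographically last point of $\Omega_A$ is the origin. Translate $B$ so that the first point of $\Omega_B$ is the origin. Then $\Omega_A\cap\Omega_B=\{0\}$.

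Let $e_1$ be the first unit vector, and let $r$ be the largest integer with $K(re_1)^2\ge m$. By (A2), $2\lambda r^p\sim\log(1/m)$ as $m\to0$. Lemma 5(a) gives $A+re_1\subset\Omega_A$ and $B-re_1\subset\Omega_B$. Thus the first coordinate is at most $-r$ on $A$ and at least $r$ on $B$. In particular, $\operatorname{dist}(A,B)\ge2r>0$.

By (A2), $\epsilon(h)=\exp\{-(\lambda+o(1))h^p\}$. Since $p\ge1$, it follows that

$$\epsilon(2r)\le m^{1-o(1)}\le\sqrt m/2\tag{5}$$

for small $m$.

We first bound the gain at the origin. Put $\alpha=x_A(0)$ and $\beta=x_B(0)$, and suppose that $\alpha\ge\beta$. The other case is symmetric. By Lemma 5(b), $m\le\beta\le\epsilon(r)^2$, so $\beta$ is small when $m$ is.

The variable $\xi=\hat y_B(0)/\sqrt\beta$ has unit variance, and its covariance with $\hat y_{A\cup B}(0)$ is $\sqrt\beta$. By Lemma 5(b) and (5), its covariance with $\hat y_A(0)$ is at most $\sqrt\beta/2$. The Cauchy–Schwarz inequality gives

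$$x_{A\cup B}(0)-\alpha=\operatorname{Var}\{\hat y_{A\cup B}(0)-\hat y_A(0)\}\ge\beta/4 .$$

Using (3) and $8/9<0.9$, we find for small $m$ that

$$\Delta(0)\ge\int_{\alpha+\beta/8}^{\alpha+\beta/4}g'(x)\,dx-g(\beta)\ge\frac{\beta}{16\pi}e^{-8\gamma/(9\beta)}-e^{-\gamma/\beta}\ge2e^{-0.9\gamma/\beta}\ge2e^{-0.9\gamma/m}.$$

Next we bound the loss elsewhere. For $s\ne0$, let $\mu(s)=\min\{x_A(s),x_B(s)\}$, which is less than $m$. Monotonicity gives $\Delta(s)\ge-g(\mu(s))$. The function $e^{-\gamma/x}/x$ increases on $(0,\gamma]$, so $g(\mu(s))\le\mu(s)e^{-\gamma/m}/m$. Lemma 5(a) gives $\sum_s\mu(s)\le Cj$. Altogether,

$$W(A\cup B)-W(A)-W(B)\ge2e^{-0.9\gamma/m}-Cj\,e^{-\gamma/m}/m .$$

Now define $m$ by $e^{-0.9\gamma/m}=(j+1)^{-q}$. The right side is at least

$$(j+1)^{-q}\big\{2-Cq\,j\log(j+1)\,(j+1)^{-q/9}\big\}.$$

For a sufficiently large $q$ and all $j\ge1$, the number $m$ is small enough and the factor in braces is at least 1. This proves the inequality.

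Finally, apply Lemma 6(a) with $S=\mathbb Z^k$ and with the smaller set in the role of $A$. It shows that the distance $h$ between the two sets satisfies $(j+1)^{-q}\le C_1je^{-c_1h}$. Hence $h\le C_2j$. ■

We now prove Theorem 1. Choose an integer $H\ge C_2$ so large that

$$\delta(j):=C_1j\,e^{-c_1H\sqrt j/2}\le(j+1)^{-q}/5\qquad\text{for all }j\ge1.$$

Let $D$ have size $n$ and expected utility within $(n+1)^{-q-3}$ of the maximum for that size.

Consider the partitions of $D$ into groups $X$ that satisfy

$$\tau(X)\le H\big(|X|-|X|^{1/2}\big).\tag{6}$$

The partition into single stations is one of them. Take such a partition $X_1,\dots,X_M$ with $M$ minimal, and with sizes $j_1\le\dots\le j_M$. If $M=1$ we are done, so let $M\ge2$.

For $j\le j'$ we have $\sqrt j+\sqrt{j'}-\sqrt{j+j'}\ge\sqrt j/2$. Consequently

$$\operatorname{dist}(X_i,X_{i'})>H\sqrt{j_i}/2\qquad\text{for }i<i',$$

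since otherwise the union of the two groups would satisfy (6). Put $B=D\setminus(X_1\cup X_2)$ and $\eta=(j_1+1)^{-q}$. Both $\delta(j_1)$ and $\delta(j_2)$ are at most $\eta/5$. Two applications of Lemma 6(a) give

$$W_S(D)\le W(X_1)+W(X_2)+W_S(B)+2\eta/5 .\tag{7}$$

By Lemma 7 and (6), there is a set $A$ of $j_1+j_2$ sites, of diameter at most $3Hj_2$, with

$$W(A)\ge W(X_1)+W(X_2)+\eta.$$

Let $R=4Hj_2$, and suppose that some $z\in S$ is at distance at least $R$ from $B\cup S^c$. Translate $A$ so that it contains $z$. Then $\operatorname{dist}(A,B\cup S^c)\ge Hj_2$, and $A\cup B$ is a network of size $n$ in $S$. Lemma 6(b) and (7) give

$$W_S(A\cup B)\ge W(A)+W_S(B)-2\delta(j_2)\ge W_S(D)+\eta/5 .$$

This contradicts the choice of $D$, because $\eta/5>(n+1)^{-q-3}$. Thus every site of $S$ is at distance less than $R$ from $B\cup S^c$.

It follows that every site of $S$ is within $2\sqrt k\,R$ of $D$. For $L\le2R$ this is clear. For $L>2R$, each site is within $\sqrt k\,R$ of a site at distance at least $R$ from $S^c$, and that site is within $R$ of $B$.

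Join any two stations by a nearest neighbor path in $S$, and replace each site on the path by a closest station. This shows that $D$ is connected by edges of length at most $4\sqrt k\,R+1$. Hence $M-1$ such edges suffice to join the trees of the $M$ groups. Since $M-1\le n/j_2$,

$$\tau(D)\le Hn+\frac n{j_2}\big(16\sqrt k\,Hj_2+1\big)\le18\sqrt k\,Hn .$$

Theorem 1 follows with $C=\max\{18\sqrt k\,H,\ q+3\}$. ■

### A.2 Proof of Theorem 3

Part (a) charges a fixed amount for each defect, in the manner of Peierls (1936). We first bound the number of defects by a counting argument, and then estimate the contribution of each dropped site. Until the proof of (a) is complete, constants do not depend on $\rho$, which is taken sufficiently small.

Let $D$ be finite with $n\ge1$ stations, and regard all other sites of $\mathbb Z^2$ as dropped. Let $T$ be the set of dropped sites whose eight neighbors are all stations. Let $T'$ consist of the sites in $T$ that have a dropped site at distance $\sqrt5$.

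**Lemma 8** *We have $n\ge3|T|$ and $N(D)\le196\,(n-3|T|+|T'|)$.*

*Proof.* Fix signs $\sigma_1,\sigma_2\in\{-1,1\}$. The squares $v+\{0,\sigma_1\}\times\{0,\sigma_2\}$, $v\in T$, are disjoint and contain three stations each. They leave $n-3|T|$ stations uncovered. Call a site *bad* if it lies in $T'$ or is a station left uncovered for some choice of signs. There are at most $4(n-3|T|)+|T'|$ bad sites. It therefore suffices to show that $z$ is not a defect when the $7\times7$ block centered at $z$ contains no bad site.

If the $3\times3$ block at $z$ has no station, it agrees with the empty pattern. Otherwise it has a covered station, so the $5\times5$ block contains a site of $T$.

Let $s$ be any site of $T$ in the $5\times5$ block. The station $s+(1,0)$ is covered for the signs $(-1,1)$. Hence one of $s+(2,0)$, $s+(1,-1)$ and $s+(2,-1)$ belongs to $T$. The last two are stations, because $s\in T\setminus T'$. So $s+(2,0)\in T$, and the same argument applies in the other three directions.

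Thus $T$ contains every site of $s+(2\mathbb Z)^2$ in the $5\times5$ block. All neighbors of these sites are stations, so $D$ agrees with $s+P$ on the $3\times3$ block. ■

Assume that $\sum_{z\ne0}\rho^{|z|/2}\le1/4$. The covariance operator $K$ on $\ell^2(\mathbb Z^2)$ then has spectrum in $[3/4,5/4]$. Lemma 5(c) applies with $\kappa=1/2$ and $e^\theta=\rho^{-1/2}$, and its bound is at most $32\rho^r$.

Let $Q=K^{-1}$ and $\bar x=1-1/Q_{00}$. For any set of stations, let $s$ be a dropped site and $E$ the set of the other dropped sites. Block inversion gives

$$\{1-x_D(s)\}^{-1}=Q_{00}-Q_{sE}Q_{EE}^{-1}Q_{Es}.$$

Both $Q_{00}$ and the left side lie in $[1,4/3]$. Therefore

$$c\sum_{e\in E}Q_{se}^2\le\bar x-x_D(s)\le C\sum_{e\in E}Q_{se}^2 .\tag{8}$$

Expand $Q=\sum_{i\ge0}(I-K)^i$. A path from $0$ to $e$ with $i$ nonzero steps and total Euclidean length $l$ contributes $(-1)^i\rho^l$ to $Q_{0e}$. By comparison with a fixed small value of $\rho$, the paths from $0$ of length at least $2\sqrt2$ have total absolute weight $O(\rho^{2\sqrt2})$.

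The shorter nontrivial paths are single steps of length $1$, $\sqrt2$, $2$ or $\sqrt5$, and pairs of steps of total length $2$ or $1+\sqrt2$. For $|e|=2$ their contributions are $-\rho^2$ and $\rho^2$, which cancel. As $\rho\to0$ we obtain

$$|Q_{0e}|\sim\rho^{|e|}\ \text{ for }|e|\in\{1,\sqrt2,\sqrt5\},\qquad\sum_{|e|\notin\{0,1,\sqrt2,\sqrt5\}}|Q_{0e}|=O(\rho^{2\sqrt2}).\tag{9}$$

Put $x_*=x_P(0)$, $g_*=g(x_*)$ and $\omega^*=g_*/3$. Apply (8) and (9) to the empty set and to $P$. This shows that $\bar x$ and $x_*$ are of exact order $\rho^2$, and that $0\le\bar x-x_*\le C\rho^{4\sqrt2}$. By (3), $(\log g)'(x)$ lies between $\gamma/(2x^2)$ and $2\gamma/x^2$ on $(0,\bar x]$. Integration gives

$$\frac{g(x)}{g_*}\le\begin{cases}1+C\rho^{-4}(x-x_*), & x_*\le x\le\bar x,\\[2pt] \min\big[\exp\{-c\rho^{-4}(x_*-x)\},\ x/x_*\big], & 0\le x\le x_*.\end{cases}\tag{10}$$

A pattern is determined by its restriction to any $2\times2$ square. Hence neighboring sites that are not defects carry the same pattern. In particular, the finite nonempty set $D$ has a defect. Let $r=r(s)$ be the distance in maximum norm from $s$ to the nearest defect. If $r\ge1$, then $D$ agrees with a single pattern on the block of radius $r$ around $s$. We distinguish three kinds of dropped sites.

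1. Let $s\in T\setminus T'$. If $r\ge1$, the pattern around $s$ is $s+P$. For every $r\ge0$ we therefore have
$$x_D(s)-x_*\le C\min\{\rho^{4\sqrt2},\rho^r\}\le C\rho^{5+r/10},$$
because $0.9\cdot4\sqrt2>5$. By (10), $g(x_D(s))\le g_*(1+C\rho^{1+r/10})$.

2. Let $s\in T'$. By (8) and (9), $x_*-x_D(s)\ge c\rho^{2\sqrt5}$, because $2\sqrt5<4\sqrt2$. Since $2\sqrt5-4<1/2$, (10) gives $g(x_D(s))\le g_*(1-\sqrt\rho)$.

3. Let $s\notin T$. Then $x_*-x_D(s)\ge c\rho^{2\sqrt2}$. Since $2\sqrt2<4$, (10) gives $g(x_D(s))\le g_*\rho^2$. If $r\ge10$, the pattern around $s$ must be empty. Then $x_D(s)\le32\rho^r$, and (10) gives $g(x_D(s))\le Cg_*\rho^{r-2}$. For every $r$ it follows that $g(x_D(s))\le Cg_*\rho^{1+r/10}$.

Sum these bounds, using $\sum_s\rho^{r(s)/10}\le CN(D)$ and then Lemma 8. For small $\rho$,

$$\frac{U(D)}{g_*}\le|T|-\sqrt\rho\,|T'|+C\rho N(D)\le\frac n3-\sqrt\rho\,(n-3|T|+|T'|)+C\rho N(D)\le\frac n3-\frac{\sqrt\rho}{200}N(D).$$

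This proves (a). From now on $\rho$ is fixed and constants may depend on it.

For (b), let $P_l=P\cap\{1,\dots,l\}^2$. Since $|P_L|\ge3L^2/4$, there are $l\le L$ and a network $D_0$ of size $n$ with $P_{l-1}\subset D_0\subset P_l$. Here $n=3l^2/4+O(l)$ and $l\le C\sqrt n$.

The square $\{1,\dots,l-1\}^2$ contains $l^2/4-O(l)$ dropped sites. By Lemma 5(c), such a site contributes at least $g_*-C\rho^{h/2}$, where $h$ is its distance to the complement of the square. These errors sum to $O(l)$, so

$$U(D_0)\ge\omega^*n-C\sqrt n.$$

An optimal network $D$ does at least as well, and (a) gives $N(D)\le C\sqrt n$.

At most $(2R+1)^2N(D)$ sites have $r(s)\le R$. Suppose that $r(s)>R$ and that $s$ is within distance $R$ of a station. Then the pattern around $s$ is a translate of $P$, so the square $s+\{0,1\}^2$ contains three stations. Each station belongs to four squares of this form. Hence there are at most $4n/3$ such sites, which completes (b).

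For (c), part (a) gives $U(D)-\omega|D|<(\omega^*-\omega)|D|$ for every nonempty $D$. If $\omega\ge\omega^*$, the empty network is therefore the only maximizer. If $\omega<\omega^*$, part (b) shows that the maximum is at least $(\omega^*-\omega)\lfloor3L^2/4\rfloor-CL$. Comparing the two bounds gives the stated lower bound on $|D|$. ■
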